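# Finite-sample quantum metrology with optional stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating a phase within a tolerance $\delta$, with a small error probability $\epsilon$, takes about $\log(1/\epsilon)/R_{\rm par}(\delta)$ uses of the phase rotation, where $R_{\rm par}(\delta)\approx\delta$. The known optimal probe entangles all of these uses. We ask how much coherence is needed if the experimenter may decide from the data when to stop. We show that the rate $R_{\rm par}$ is then attained exactly with $\Theta(1/\delta)$ coherent uses per measurement, independently of $\epsilon$. With a fixed number of samples, no bounded amount of coherence attains it. We also find the optimal rate in closed form when spins are prepared and measured one at a time. It equals the fully entangled rate precisely when $\delta\ge\pi/3$. As $\delta\to0$, it exceeds the rate suggested by the Cramér-Rao bound by the factor $1+\frac34\log3\approx1.824$.

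---

A quantum sensor is judged by the guarantees it gives and by the coherence it needs to give them. The *probably approximately correct (PAC) metrology* framework of Meyer, Khatri, Stilck França, Eisert and Faist [1] formalizes the guarantee: for every value of the parameter, the estimate must lie within a tolerance $\delta$ of the truth, except with probability $\epsilon$.

The central example is the phase $t$ of the rotation $U(t)=\operatorname{diag}(1,e^{it})$. With $n$ entangled spins, the optimal error probability decays as $e^{-nR_{\rm par}(\delta)+o(n)}$, where [1–3]
$$R_{\rm par}(\delta)=\log\frac{1+\sin(\delta/2)}{1-\sin(\delta/2)} .\tag{1}$$
The optimal probe is a prolate spheroidal superposition over all $n$ spins. Higher confidence therefore calls for an ever larger entangled state.

In this framework the number of samples is fixed before the experiment starts. An experimenter who sees inconclusive data can, however, keep measuring. We therefore count the *expected* number of samples and ask: *"How many uses of the rotation must be kept coherent to reach the optimal rate?"* and *"What rate is possible with one spin at a time?"*

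Earlier work determines the cost of bounded-depth phase estimation up to constant factors [4], and analyzes sequential phase tests for particular single-spin measurements [10]. To our knowledge, the optimal rate was not known at any bounded depth. Section S1 of the supplementary material discusses this work in more detail.

Section I summarizes our results and Section II sets up the framework. Sections III and IV treat bounded depth and single spins. We close with open problems and a discussion. All proofs are in the supplementary material.

## I. Overview of our main results

▷ *A rate formula.* Theorem 4 expresses the optimal rate at each depth as an extremal problem for the roots of the likelihood. Proposition 5 shows that stopping never improves on $R_{\rm par}$.

▷ *Bounded depth attains the optimal rate exactly.* By Theorem 6, the least depth that attains $R_{\rm par}$ lies between about $1/\delta$ and $2.64/\delta$.

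▷ *Stopping is necessary for this.* By Theorem 7, protocols with a fixed number of samples stay below $R_{\rm par}$ by a margin that does not vanish as the depth grows.

▷ *The exact single-spin rate.* Theorem 8 gives the optimal rate and an optimal measurement for every $0<\delta<\pi/2$.

## II. A framework for metrology with optional stopping

Throughout, $t\in\mathbb T=\mathbb R/2\pi\mathbb Z$, the distance from $t$ to $0$ is $|t|$, and $0<\delta<\pi/2$. Logarithms are natural.

**Definition 1 (Depth).** A *round of size $j$* is a quantum circuit with arbitrary ancillas that uses $U(t)$ $j$ times, in parallel or adaptively, and ends with a measurement. A *protocol of depth $k$* performs rounds of size $1\le j\le k$ and keeps only classical data between them. The next round, the decision to stop and the estimate $\hat t$ may depend on all earlier outcomes and on private randomness. The total number of uses is $N$.

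**Definition 2 (Rates).** Let $\bar n_k(\epsilon,\delta)$ be the infimum of $\sup_t\mathbb E_tN$ over protocols of depth $k$ with $\sup_t\mathbb P_t(|\hat t-t|>\delta)\le\epsilon$. The *sequential rate* is
$$R_k(\delta)=\lim_{\epsilon\to0}\frac{\log(1/\epsilon)}{\bar n_k(\epsilon,\delta)} .$$
The *fixed-length rate* is $R_k^{\rm fix}(\delta)=\limsup_n-\frac1n\log\epsilon_n$, where $\epsilon_n$ is the optimal worst-case error of protocols of depth $k$ with $N\le n$.

In a round of size $j$, the likelihood of each outcome is a non-negative trigonometric polynomial of degree at most $j$. By the Fejér-Riesz theorem it is proportional to $\prod_{i=1}^j|e^{it}-z_i|^2$, with *roots* $z_i$ in the closed unit disc $\overline{\mathbb D}$. The likelihood of a whole record is therefore
$$L(t)\propto e^{Nu_{\hat\mu}(t)},\qquad u_\mu(t):=\int\log|e^{it}-z|^2\,d\mu(z),$$
where $\hat\mu$ is the empirical distribution of its $N$ roots.

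**Definition 3 (Root measures).** A probability law on $\overline{\mathbb D}^{\,j}$ is *admissible* if almost surely no $z_i$ equals $1$ and
$$\mathbb E\prod_{i=1}^j\frac{|e^{it}-z_i|^2}{|1-z_i|^2}\le1\qquad\text{for all }t.\tag{2}$$
Its *root measure* is the average of its $j$ marginals. The set $\mathcal M_k$ is the convex hull of all such root measures with $j\le k$.

For an estimate $h$, define
$$K_h=\{t:|t-h|\ge\delta\},\qquad J(\mu,h)=\max_{\mathbb T}u_\mu-\max_{K_h}u_\mu .$$

**Theorem 4 (Rate formula).** *The limit defining $R_k(\delta)$ exists, and*
$$R_k(\delta)=\max_{\mu\in\mathcal M_k}\ \max_{h\in\mathbb T}\ J(\mu,h).$$

The protocol that attains this rate makes a rough guess, spends almost all samples on confirming it, and starts again if the confirmation fails. The probability of a restart vanishes as $\epsilon\to0$.

Let $\omega$ be the equilibrium measure of the arc $K_0$. It is the law of $e^{i\theta}$, where $\theta\in[\delta,2\pi-\delta]$ is defined by $\cos(\theta/2)=\cos(\delta/2)\cos\Theta$ and $\Theta$ is uniform on $[0,\pi]$.

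**Proposition 5 (Universal bound).** *Every probability measure $\mu$ on $\overline{\mathbb D}$ obeys $J(\mu,h)\le R_{\rm par}(\delta)$, with equality exactly when $\mu$ is $\omega$ rotated by $h$. Consequently no protocol, even of unbounded depth, has a rate above $R_{\rm par}(\delta)$. Moreover, $R_k(\delta)=R_{\rm par}(\delta)$ if and only if $\omega\in\mathcal M_k$.*

## III. The optimal rate at bounded depth

One might expect $R_k$ to approach $R_{\rm par}$ only as $k\to\infty$. In fact it reaches that value at a finite depth.

**Theorem 6 (Depth threshold).**

1. *If $k\ge2\big\lceil\log(2+\sqrt3)/R_{\rm par}(\delta)\big\rceil$, then $R_k(\delta)=R_{\rm par}(\delta)$.*
2. *If $k<1/(2\sin(\delta/2))$, then $R_k(\delta)<R_{\rm par}(\delta)$.*
3. *If $k$ is even and $k\ge(4/\delta)\log(8\pi/\delta)$, then $R_{\rm par}(\delta)$ is attained using only parallel rounds, that is, entangled probes of at most $k$ spins.*

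For the tolerance $\delta=0.04$ used in the numerics of Ref. [1], the least sufficient depth is thus between 26 and 66.

The ability to stop cannot be dropped from this result.

**Theorem 7 (Fixed-length gap).** *For every $0<\delta<\pi/2$,*
$$\sup_{k\ge1}R^{\rm fix}_k(\delta)<R_{\rm par}(\delta).$$

The reason is that a fixed-length protocol must answer even when its last rounds disagree with the earlier ones. A short final segment cannot overturn the earlier evidence, so near the optimal rate it adds almost nothing.

## IV. Phase estimation with one spin at a time

At depth one, the extremal problem can be solved completely.

**Theorem 8 (Single-spin rate).** *We have*
$$R_1(\delta)=\begin{cases}\log3-c\,\log\dfrac{2+c}{2-c},\quad c=\sqrt{1-3\tan^2(\delta/2)}, &0<\delta<\pi/3,\\[2mm] R_{\rm par}(\delta),&\pi/3\le\delta<\pi/2.\end{cases}$$
*In particular, $R_1(\delta)=R_{\rm par}(\delta)$ if and only if $\delta\ge\pi/3$, and*
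$$R_1(\delta)=\Big(1+\tfrac34\log3\Big)\frac{\delta^2}{2}+O(\delta^4).$$

A spin has quantum Fisher information $1$, so a Gaussian estimator saturating the Cramér-Rao bound has rate $\delta^2/2$. The covariant phase measurement has relative entropy $1-\cos\delta$ between phases $\delta$ apart, which gives the same rate to leading order. The optimal measurement needs 45% fewer spins for small $\delta$. At $\delta=\pi/3$ it raises the rate from $1/2$ to $\log3$.

For $\delta<\pi/3$, the optimal round is as follows. Prepare $|+\rangle$, apply $U(t)$ and undo the guessed rotation. Then measure the POVM with effects $|\phi_a\rangle\langle\phi_a|\,P(da)$, where $|\phi_a\rangle=|+\rangle+ia|-\rangle$. With $Y=\cot(\delta/2)$, the law $P$ has an atom of mass $c$ at $a=0$ and the density
$$\frac{2}{\pi|a|(1+a^2)}\sqrt{\frac{a^2-c^2Y^2/4}{Y^2-a^2}},\qquad \frac{cY}2<|a|<Y.\tag{3}$$

Reference [1] motivates its framework with a nearly deterministic measurement, whose rare outcome makes the Cramér-Rao bound too optimistic. For small $\delta$, the measurement (3) is also nearly deterministic, but its rare outcomes have the opposite effect. Together they have probability $1-c\approx3\delta^2/8$ when the guess is correct. Each of them rules out one phase at a distance between $\delta$ and about $2\delta$ from the guess.

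## V. Future directions

**Open Problem 1 (Exact threshold).** What is the asymptotic constant in the least sufficient depth? Can the logarithm in part 3 of Theorem 6 be removed?

**Open Problem 2 (Other families and noise).** Does $1+\frac34\log3$ give the optimal sequential single-copy gain for every analytic family of pure states? How does the gain degrade under dephasing?

## VI. Discussion

With unlimited coherence, optional stopping does not change the optimal rate of phase estimation. It does change the resources that this rate requires. With a fixed number of samples, the depth must grow with the confidence. With a vanishing probability of restarting, it depends on the tolerance alone.

Our results concern a noiseless rotation and the leading order in $\log(1/\epsilon)$ at fixed $\delta$. We have not optimized the lower-order terms, which matter at moderate confidence.

---

# Supplementary material

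## S1. Relation to prior art

The rate (1) is derived in Refs. [1,2] from Slepian's work [3], and prolate windows also appear in phase estimation algorithms [5]. Mande and de Wolf [4] prove the lower bound $\Omega(\delta^{-1}\log(1/\epsilon))$ using trigonometric polynomials. Taking a median of rounds of size $O(1/\delta)$ matches it up to a constant. Low-depth algorithms are studied further in Refs. [6,7]. Theorems 6 and 7 decide when bounded depth attains the optimal constant.

Sequential tests between two quantum states are treated in Refs. [8,9], and early stopping for estimating quantum properties in Ref. [11]. Closest to our setting is the work of Morelli *et al.* [10]. They introduce a sequential test for a continuous parameter and evaluate it for a qubit phase under several measurement strategies, including the covariant one. Theorem 8 optimizes over all single-spin strategies and proves a matching converse.

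Hayashi [12] shows that whether the Fisher information bounds large deviations depends on the consistency assumption imposed on the estimator. We impose none, and our measurement depends on $\delta$. Measurements whose rare outcomes are slightly displaced from a guess are used in Ref. [13] to attain the Cramér-Rao bound.

Several of our tools are known.

- The form of Theorem 4 goes back to Chernoff [14] and, for several correct answers, to Degenne and Koolen [15]. We give a proof because our experiments and answers form a continuum and our likelihoods have zeros.
- The guess, confirm and restart structure is that of Yamamoto and Itoh [16].
- The inequality in Proposition 5 is a Bernstein-Walsh inequality, and Lemma S2 is standard potential theory [17].
- The factorization in Lemma S1 is the one used in quantum signal processing [18].
- The polynomial $T$ in Section S4 is Dolph's [19], and the positivity of its coefficients is known [20].

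## S2. Rounds and their potentials

**Lemma S1 (Realizability).** *The admissible laws on $\overline{\mathbb D}^{\,j}$ are exactly the laws at $t=0$ of the roots of rounds of size $j$. The set $\mathcal M_k$ is weakly compact, and $u_\mu$ is maximal at $0$ for every $\mu\in\mathcal M_k$.*

*Proof.* For a round, the left side of (2) is the $\mathbb P_t$-probability of the outcomes that have positive likelihood at $0$. It is therefore at most $1$.

Conversely, take an admissible law and put $f_z(\zeta)=\prod_i(\zeta-z_i)/(1-z_i)$. By Parseval's identity, $f$ is a polynomial in $\zeta$ with coefficients in the $L^2$ space of the law. By (2) and the Fejér-Riesz theorem, there is a scalar polynomial $\rho$ of degree at most $j$ such that $v=f\oplus\rho$ has unit norm on the circle.

Write $v=\sum_lv_l\zeta^l$. The coefficient of $\zeta^j$ in $\|v\|^2=1$ shows that $v_0\perp v_j$. Let $\Pi$ project onto the span of $v_j$. Then $v=(1-\Pi+\zeta\Pi)\tilde v$, where $\tilde v$ has unit norm on the circle and degree at most $j-1$. For $\zeta=e^{it}$, the first factor costs one use of $U(t)$. By induction, $j$ uses prepare $v(e^{it})$. Now measure $z$, with one extra outcome for the summand $\rho$. At $t=0$ this produces the required law.

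Admissibility is equivalent to $\mathbb E\int\varphi(t)|f_z(e^{it})|^2dt\le\int\varphi$ for all continuous $\varphi>0$. The inner integral is a continuous map from $\overline{\mathbb D}^{\,j}$ to $(0,\infty]$, so these conditions are weakly closed. Thus $\mathcal M_k$ is the convex hull of $k$ compact convex sets, and is compact. Finally, Jensen's inequality applied to (2) gives $u_\mu(t)\le u_\mu(0)$. ∎

We write $\langle\cdot\rangle_I$ for the average over an arc $I$.

**Lemma S2 (Continuity).**

*(a) There is a constant $C_0$ such that $\langle\log|e^{it}-z|^2\rangle_I\ge2\log|I|-C_0$ for all arcs $I$ and all $z\in\overline{\mathbb D}$. The map $\mu\mapsto\langle u_\mu\rangle_I$ is weakly continuous.*

*(b) Suppose that $\mu_n\to\mu$ weakly, that $N_n\to\infty$, and that closed arcs $A_n$ converge to a closed arc $A$ of positive length, possibly $\mathbb T$. Then both*
$$\max_{A_n}u_{\mu_n}\quad\text{and}\quad\frac1{N_n}\log\int_{A_n}e^{N_nu_{\mu_n}}dt$$
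*converge to $\max_Au_\mu$.*

*Proof.* We have $|t-\arg z|/\pi\le|e^{it}-z|\le2$. This gives the bound in (a). It also makes the kernel uniformly integrable in $t$, so its average over $I$ is continuous in $z$. This proves (a).

The map $(\mu,t)\mapsto u_\mu(t)$ is upper semicontinuous, so both upper limits in (b) are at most $\max_Au_\mu$. By (a) and Jensen's inequality, both lower limits are at least $\langle u_\mu\rangle_I$ for every closed arc $I$ in the interior of $A$.

Let $t_0$ maximize $u_\mu$ on $A$, and take $I=[t_0+\ell,t_0+2\ell]$ or its mirror image. The average of the kernel over $I$ is at least $\log|e^{it_0}-z|^2$ minus a constant. This follows from (a) if $|e^{it_0}-z|\le4\ell$, and from the triangle inequality otherwise. Fatou's lemma now gives $\liminf_{\ell\to0}\langle u_\mu\rangle_I\ge u_\mu(t_0)$. ∎

## S3. The rate formula and the universal bound

*Proof of Theorem 4.* By Lemmas S1 and S2, the maximum $J_k$ in the theorem is attained. It is positive, because the deterministic root $z=-1$ is admissible.

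*Achievability.* Let $(\mu,h)$ be a maximizer. Write $\mu=\sum_{j\le k}\lambda_j\mu_j$, where $\mu_j$ is the root measure of a round of size $j$. Fix $\gamma>0$ and put $n=\lceil(1+\gamma)\log(2/\epsilon)/J_k\rceil$. One *attempt* has three steps.

1. Measure $\lceil\sqrt n\rceil$ copies of $U(t)|+\rangle$ in each of the $X$ and $Y$ bases. This gives a guess $\tau$ with $\tau-t\to0$ in probability, uniformly in $t$.
2. For each $j$, run $\lfloor\lambda_jn/j\rfloor$ rounds with root measure $\mu_j$, using $U(t-\tau)$ in place of $U(t)$. Let $L$ be their likelihood as a function of $t-\tau$.
3. Accept $\hat t=\tau+h$ if $\max_{K_h}L\le\frac\epsilon2\langle L\rangle_{\mathbb T}$.

Independent attempts are repeated until one accepts.

The average $\langle L\rangle_{\mathbb T}$ is a probability density on the records of step 2. Hence an attempt accepts a wrong estimate with probability at most $\epsilon/2$.

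The outcome law of a round is continuous in the phase in total variation. By the law of large numbers, the empirical root measure of step 2 therefore tends weakly to $\mu$ in probability, uniformly in $t$. Lemma S2 gives
$$\frac1n\log\frac{\langle L\rangle_{\mathbb T}}{\max_{K_h}L}\to J_k$$
in the same sense. So an attempt accepts with probability $1-o(1)$. For small $\epsilon$, the total error is then at most $\epsilon$, and $\sup_t\mathbb E_tN=(1+o(1))n$. Let $\gamma\to0$.

*Converse.* Take a sequence of protocols with errors $\epsilon\to0$ and finite $n=\sup_t\mathbb E_tN$, such that $\log(1/\epsilon)/n\to R\in[0,\infty]$. Let $L$ be the likelihood of the final record. A change of measure gives
$$\mathbb E_0\int_{K_{\hat t}}\frac{L(t)}{L(0)}\,dt\le\int_{\mathbb T}\mathbb P_t(|\hat t-t|>\delta)\,dt\le2\pi\epsilon .$$
Fix $0<\gamma<1$. Two applications of Markov's inequality show that, with $\mathbb P_0$-probability at least $\gamma/4$,
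$$N\le(1+\gamma)n\quad\text{and}\quad\int_{K_{\hat t}}L\le\frac{8\pi\epsilon}\gamma\max_{\mathbb T}L.\tag{4}$$
All norms on trigonometric polynomials of bounded degree are equivalent. The second inequality therefore forces $N\ge N_\epsilon$ for some $N_\epsilon\to\infty$.

Let $\bar\mu\in\mathcal M_k$ be the size-weighted average of the root measures of the rounds performed. For continuous $\varphi$, the quantity $N\int\varphi\,d(\hat\mu-\bar\mu)$ is the final value of a $\mathbb P_0$-martingale with increments at most $2k\|\varphi\|_\infty$. Apply Azuma's inequality and sum over all numbers of rounds that are at least $N_\epsilon/k$. This shows that $\hat\mu-\bar\mu\to0$ weakly in probability on the event (4).

Along a subsequence, we can thus choose records that satisfy (4) and have $\hat\mu\to\mu\in\mathcal M_k$ and $\hat t\to h$. Lemma S2 gives $J(\mu,h)\ge R/(1+\gamma)$. Hence $R\le J_k$. ∎

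*Proof of Proposition 5.* By rotation we may take $h=0$. Extend $u_\mu$ to the cylinder $\mathbb C/2\pi\mathbb Z$ by
$$u_\mu(t)=\int\log\big|(e^{it}-z)(e^{-it}-\bar z)\big|\,d\mu(z).$$
This function is subharmonic and at most $|\operatorname{Im}t|+\log4$.

Put $x(t)=\cos(t/2)/\cos(\delta/2)$. Pair the roots $e^{\pm i\theta}$ and use $\mathbb E\log|x-\cos\Theta|=\log|x+\sqrt{x^2-1}|-\log2$. This gives
$$u_\omega=g+\text{const},\qquad g(t)=2\log\big|x+\sqrt{x^2-1}\big|\ge0 .$$
The function $g$ is continuous, vanishes on $K_0$, is harmonic elsewhere, and equals $|\operatorname{Im}t|+O(1)$. On $\mathbb T$ its unique maximum is at $0$, where
$$g(0)=R_{\rm par}(\delta),\qquad -g''(0)=\frac1{2\sin(\delta/2)} .\tag{5}$$

The difference $u_\mu-g$ is subharmonic off $K_0$ and bounded above, so the two ends of the cylinder are removable. The maximum principle gives $u_\mu-g\le\max_{K_0}u_\mu$. Therefore $J(\mu,0)\le g(0)$.

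If equality holds, the maximum of $u_\mu-g$ is attained off $K_0$. Then $u_\mu-u_\omega$ is constant almost everywhere, and taking Laplacians gives $\mu=\omega$.

The converse proof above, without the martingale step, now bounds the rate at any depth by $R_{\rm par}$. Finally, by Lemma S1, a rotation of $\omega$ by $h$ can lie in $\mathcal M_k$ only if $h=0$. ∎

## S4. Bounded depth

*Proof of Theorem 6.*

*Part 1.* Since $R_k$ is non-decreasing in $k$, we may take $k$ even. Let $T_k$ be the Chebyshev polynomial and put $T(t)=T_k(x(t))$. This is a trigonometric polynomial of degree $k/2$ with values in $[-1,B]$, where $B=T(0)=\cosh(kR_{\rm par}/2)$. For $\Phi$ uniform on $[0,\pi]$, put
$$f_\Phi(t)=\frac{T(t)-\cos\Phi}{B-\cos\Phi}.$$
The $k$ roots of $f_\Phi$ lie in $K_0$. In the parametrization $x=\cos\Theta$ they solve $\cos k\Theta=\cos\Phi$. There is one in each interval $[l\pi/k,(l+1)\pi/k]$, and it is uniformly distributed there. The root measure is therefore exactly $\omega$.

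It remains to check (2). We have
$$\mathbb E(B-\cos\Phi)^{-1}=(B^2-1)^{-1/2},\qquad\mathbb E(B-\cos\Phi)^{-2}=B(B^2-1)^{-3/2}.$$
With $\Delta=B-T(t)\in[0,B+1]$, this gives
$$\mathbb Ef_\Phi(t)^2=1-\frac{\Delta}{\sqrt{B^2-1}}\Big(2-\frac{\Delta B}{B^2-1}\Big).$$
The right side is at most $1$ for all such $\Delta$ if $B\ge2$, that is, if $kR_{\rm par}\ge2\log(2+\sqrt3)$. Then $\omega\in\mathcal M_k$, and Proposition 5 applies.

*Part 2.* Suppose $\omega=\sum_j\lambda_j\mu_j\in\mathcal M_k$. If $\lambda_j>0$, the law behind $\mu_j$ has all its roots at points $e^{i\theta_l}$ with $\theta_l\in K_0$. The real function
$$f(t)=\prod_{l=1}^j\frac{\sin((\theta_l-t)/2)}{\sin(\theta_l/2)}$$
has frequencies at most $j/2$, and satisfies $f(0)=1$ and $\mathbb Ef(t)^2\le1$.

Bernstein's inequality for $\mathbb Ef(t)$ gives $-\mathbb Ef''(0)\le j^2/4$. The function $\mathbb E[f'(0)f(t)]$ is bounded by $(\mathbb Ef'(0)^2)^{1/2}$, so the same inequality gives $\mathbb Ef'(0)^2\le j^2/4$. Hence
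$$-u_{\mu_j}''(0)=\frac2j\,\mathbb E\big[f'(0)^2-f''(0)\big]\le j\le k .$$
Averaging over $j$ and using (5) yields $k\ge1/(2\sin(\delta/2))$.

*Part 3.* We have $T(t)=\frac12\operatorname{Tr}M^k$, where
$$M=\frac1{\cos(\delta/2)}\begin{pmatrix}e^{it/2}&\sin(\delta/2)\\ \sin(\delta/2)&e^{-it/2}\end{pmatrix},$$
because $\det M=1$ and $\operatorname{Tr}M=2x(t)$. So $T$ has non-negative Fourier coefficients.

For $|t|\le\delta/2$ we have $x(t)\ge1/\cos(\delta/4)\ge\cosh(\delta/4)$. The constant coefficient of $T$ is therefore at least $\frac\delta{4\pi}e^{k\delta/4}-1\ge1$. It follows that $e^{ikt/2}f_\Phi(t)=\sum_{l=0}^kp_le^{ilt}$ for a probability vector $p$.

Draw $\Phi$ and prepare $\sum_l\sqrt{p_l}\,|l\rangle$, where $|l\rangle$ has $l$ excited spins. Apply $U(t)^{\otimes k}$ and test for the initial state. The test passes with probability $f_\Phi(t)^2$, so this parallel round has root measure $\omega$. Use it in the protocol of Section S3. ∎

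## S5. A fixed number of samples

*Proof of Theorem 7.* Write $R=R_{\rm par}(\delta)$ and suppose that the claim fails. A diagonal argument gives protocols with $N\le n\to\infty$, depth $o(n)$ and error $\epsilon_n\le e^{-nR+o(n)}$. By adding idle rounds we may assume $N=n$. Fix a small $\lambda>0$ and put $d=\lambda^{3/2}$.

*Step 1: splitting the record.* Cut the record after the first round at which at least $(1-\lambda)n$ uses have been spent. Averaging over a uniform phase shows that some first part has a likelihood $L$ with
$$\int L(t)\,\mathbb P_t(\text{error}\mid\text{first part})\,dt\le\epsilon_n\int L .$$
This part has $n_1=(1-\lambda+o(1))n$ uses. Translate and rescale so that $\max L=L(0)=1$.

Divide $\mathbb T$ into $n$ equal cells. Let $q_l(t)$ be the conditional probability that $\hat t$ falls in cell $l$. The $q_l$ are non-negative trigonometric polynomials of degree at most $n-n_1\le\lambda n$, and they sum to $1$.

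Let $A_l$ be the arc of points at distance at least $\delta+2\pi/n$ from the centre of cell $l$. Then $\int_{A_l}Lq_l\le2\pi\epsilon_n$. Lemma S2(b) and weak compactness give
$$\max_{A_l}Lq_l\le e^{-nR+o(n)}\quad\text{uniformly in }l.\tag{6}$$

*Step 2: a lower bound on $L$.* Choose $l$ with $q_l(0)\ge1/n$. Pass to a subsequence along which the empirical measure of the $n$ roots of $Lq_l$ tends to $\mu$, and the centre of the cell tends to $h$.

We have $Lq_l\le1$ and $L(0)q_l(0)\ge1/n$. By upper semicontinuity and Lemma S2, $u_\mu$ is maximal at $0$. By (6), $J(\mu,h)\ge R$. Proposition 5 then forces $h=0$ and $\mu=\omega$. Since $L\ge Lq_l$, Lemma S2 gives
$$\frac1n\langle\log L\rangle_I\ge\langle g\rangle_I-R-o(1)\tag{7}$$
for every fixed arc $I$.

*Step 3: the last rounds barely move the estimate.* Let $I_\pm=\pm[\delta-d,\delta]$. Then $\langle g\rangle_{I_\pm}\ge c_1\sqrt d$, where $c_1>0$ depends only on $\delta$.

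Consider any $l$ for which $A_l$ contains $I_+$ or $I_-$. By (6) and (7), the average of $\frac1n\log q_l$ over that arc is at most $-c_1\sqrt d+o(1)$. Applying Lemma S2(a) to each root of $q_l$ gives
$$\frac1n\log\max_{\mathbb T}q_l\le-c_1\sqrt d+\lambda\big(2\log(2/d)+C_0\big)+o(1).$$
Since $\sqrt d=\lambda^{3/4}$, such a $q_l$ is exponentially small everywhere once $\lambda$ is small.

*Step 4: the contradiction.* Let $|t|\ge\delta+2d$ and choose $l$ with $q_l(t)\ge1/n$. By step 3, for large $n$ the complement of $A_l$ meets both $I_+$ and $I_-$. This complement is an arc of length $2\delta+4\pi/n$, which is too short to contain $K_0$ because $\delta<\pi/2$. It therefore contains $[-\delta+d,\delta-d]$, and so it misses $t$.

By (6), $L(t)\le e^{-nR+o(n)}$ uniformly for $|t|\ge\delta+2d$. Apply Proposition 5 to the $n_1$ roots of $L$, with tolerance $\delta+2d$. We obtain
$$R_{\rm par}(\delta)\le(1-\lambda)\,R_{\rm par}(\delta+2\lambda^{3/2}),$$
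which is false for small $\lambda$. ∎

## S6. One spin at a time

This section proves Theorem 8.

### A. Reduction to a moment problem

Write the single root as $z=(a+i)/(a-i)$. Then
$$\frac{|e^{it}-z|}{|1-z|}=\Big|\cos\frac t2-a\sin\frac t2\Big| .$$
Condition (2) is equivalent to $\mathbb E\operatorname{Re}a=0$ and $\mathbb E|a|^2\le1$. Replacing $a$ by $\operatorname{Re}a$ preserves these conditions and can only decrease the displayed ratio, so we may take $a$ real.

With $y=\cot(t/2)$, put
$$D(y):=u_\mu(0)-u_\mu(t)=\log(1+y^2)-2\,\mathbb E\log|y-a| .\tag{8}$$
By Theorem 4, $R_1(\delta)$ is the largest value of $\min_{K_h}D$ over all $h$ and all real $a$ with $\mathbb Ea=0$ and $\mathbb Ea^2\le1$.

Under $\omega$ the variable $a$ is symmetric, and $(1+\mathbb Ea^2)/2=-g''(0)$. By (5), $\mathbb Ea^2=1/\sin(\delta/2)-1$. This is at most $1$ exactly when $\delta\ge\pi/3$. By Proposition 5, $R_1=R_{\rm par}$ holds exactly in that range.

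From now on $\delta<\pi/3$. Put $b=\tan^2(\delta/2)<1/3$, so that $c^2=1-3b$ and $Y=b^{-1/2}$.

### B. Achievability

Consider
$$G(y)=\frac y{1+y^2}+\frac2{y(1+y^2)}\sqrt{\frac{y^2-c^2Y^2/4}{y^2-Y^2}},$$
with the principal square root. The root equals $1/2$ at $y=\pm i$, so $G$ has no poles there. The residue at $0$ is $c$. On the two cuts, $-\pi^{-1}\operatorname{Im}G(a+i0)$ is the density (3). At infinity, $G(y)=y^{-1}+y^{-3}+O(y^{-5})$.

Hence $G(y)=\int P(da)/(y-a)$, and $P$ has mass $1$, mean $0$ and variance $1$.

For this law $D$ is even, and $D'(y)=2y/(1+y^2)-2\operatorname{Re}G(y)\le0$ for $y>0$. Since $K_0=\{|y|\le Y\}$ and $D(\infty)=0$,
$$\min_{K_0}D=V:=\int_Y^\infty\frac4{y(1+y^2)}\sqrt{\frac{y^2-c^2Y^2/4}{y^2-Y^2}}\,dy .\tag{9}$$
Let $v$ be the reciprocal of the square root. Then $y^2/(1+y^2)$ is proportional to $(4-c^2v^2)/(4-v^2)$, and
$$V=\int_0^1\Big(\frac4{4-v^2}-\frac{4c^2}{4-c^2v^2}\Big)dv=\log3-c\log\frac{2+c}{2-c}.$$

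### C. A dual certificate

**Lemma S3.** *Let $e_1<e_2<y_0<e_3<e_4$ and $S=[e_1,e_2]\cup[e_3,e_4]$. There are a probability density $\varrho$ on $S$ and a real quadratic $Q$ with positive leading coefficient such that*
$$\Psi(a)=Q(a)+2\int_S\log|y-a|\,\varrho(y)\,dy$$
*is continuous and non-negative on $\mathbb R$, vanishes on $S$, and has a double zero at $y_0$.*

*Proof.* Let $W(y)=\big(\prod_l(y-e_l)\big)^{1/2}$ be the branch that is analytic off $S$ and behaves as $y^2$ at infinity. It is positive on $\mathbb R\setminus[e_1,e_4]$ and negative on $(e_2,e_3)$.

Choose a nonzero real polynomial $H$ of degree at most three that satisfies the three linear conditions
$$H(y_0)=0,\qquad\int_{e_2}^{y_0}\frac HW=0,\qquad\int_{y_0}^{e_3}\frac HW=0 .$$
The integral conditions force a zero in each of the two open intervals. So $H$ is a cubic with three simple zeros in $(e_2,e_3)$. Take its leading coefficient positive.

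The boundary value of $H/W$ from above is $-i|H/W|$ on both components of $S$. Hence $H/W$ is a linear function $Q'$ with positive slope, plus the Cauchy transform of a positive density on $S$. Scale $H$ so that this density has mass $2$, and call it $2\varrho$. Its singularities are inverse square roots, so $\Psi$ is continuous, and $\Psi'=\operatorname{Re}(H/W)$.

Thus $\Psi$ is constant on each component of $S$. By the integral conditions, both constants equal $\Psi(y_0)$. Choose the constant term of $Q$ to make this value zero.

By the signs of $H$ and $W$, the function $\Psi$ increases away from $[e_1,e_4]$. On each of $(e_2,y_0)$ and $(y_0,e_3)$ it first rises and then falls. Hence $\Psi\ge0$. ∎

### D. An upper bound for every window

The converse must cover estimates that are not centred on the true phase. If $|h|\ge\delta$, then $\min_{K_h}D=0$. By reflection we may therefore assume $-\delta<h\le0$.

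Introduce $\xi=b^{-1/2}\tan((t-h)/2)$, which is a real Möbius function of $y$. Then $K_h=\{|\xi|\ge1\}$. The true phase $t=0$, that is $y=\infty$, lies at some $\xi=s\in[0,1)$.

Apply Lemma S3 with $S$ the image of $\{1\le|\xi|\le2/c\}$ and $y_0$ the image of $\xi=\infty$. Write $Q(a)=Q_0+Q_1a+Q_2a^2$. For every admissible law, (8) gives
$$\min_{K_h}D\le\int_SD\varrho=\int_S\log(1+y^2)\varrho+\mathbb E[Q(a)-\Psi(a)]\le V_s,\tag{10}$$
where $V_s:=\int_S\log(1+y^2)\varrho+Q_0+Q_2$.

We evaluate $V_s$ by constructing a signed distribution for which the last step of (10) is an equality. Define
$$w(\xi)=\big[(1-\xi^2)(1-c^2\xi^2/4)\big]^{-1/2},\qquad m=\frac{\int_0^1\xi^2w}{\int_0^1w},\qquad\chi(\xi)=\frac{(1+b)\xi^3}{1+b\xi^2},$$
$$r(\xi)=\alpha\xi+\beta(\xi^2-m)-\chi(\xi).$$
We fix $\alpha$ and $\beta$ by the conditions
$$r(s)=0,\qquad r'(s)=\nu:=\frac4{w(s)(1+bs^2)^2}.$$
With $\sigma=\nu+\chi'(s)$, the solution is
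$$\alpha=\frac{(m-s^2)\sigma+2s\chi(s)}{m+s^2},\qquad\beta=\frac{s\sigma-\chi(s)}{m+s^2}.\tag{11}$$

Take the branch with $w(0)=1$. The differential $\Omega=b\,r(\xi)w(\xi)\,d\xi$ is meromorphic off $S$ and has three relevant properties.

- At $b\xi^2=-1$, that is $y=\pm i$, we have $w=2b/(1+b)$. So $\Omega$ has simple poles with residue $1$ there.
- Its only other possible pole is at $y_0$, and has order at most two.
- Near the true phase, the choice of $\nu$ gives $\Omega=(t+O(t^2))\,dt=(-4y^{-3}+O(y^{-4}))\,dy$.

It follows that
$$G_s(y)=\frac y{1+y^2}-\frac12\frac\Omega{dy}$$
is analytic off $S\cup\{y_0\}$ and equals $y^{-1}+y^{-3}+O(y^{-4})$ at infinity. It is real on the real axis away from this set, and its singularities at the endpoints of $S$ are at worst inverse square roots.

So $G_s$ is the Cauchy transform of a real distribution $P_s$ whose moments of order $0,1,2$ are $1,0,1$. This distribution consists of a signed density on $S$, a point mass at $y_0$ and the derivative of a point mass at $y_0$. By Lemma S3 it annihilates $\Psi$. Define $D_s$ by (8), with $P_s$ in place of the law of $a$. The computation in (10) then gives $V_s=\int_SD_s\varrho$.

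The function $D_s$ is continuous away from $y_0$, vanishes at $\xi=s$, and satisfies $dD_s=\operatorname{Re}\Omega$. Since $w$ is imaginary on $S$, it takes the constant values $b\int_s^{1}rw$ and $b\int_s^{-1}rw$ on the two components of $S$. These values agree, because the choice of $m$ makes $\int_{-1}^1rw=0$. Therefore
$$V_s=b\int_s^1r\,w\,d\xi .$$

### E. The centred window is optimal

We have $4\xi-\chi=4\xi(1-c^2\xi^2/4)/(1+b\xi^2)$. Substituting $y=Y/\xi$ in (9) thus gives
$$V=b\int_0^1(4\xi-\chi)\,w\,d\xi .$$
It remains to prove $V_s\le V$ for all $s\in[0,1)$.

We first collect some bounds. The weight $w$ is the arcsine weight times an increasing factor, so $1/2\le m\le1$. On $[0,1]$ we have $0\le\chi\le\xi$ and
$$0\le\chi''(\xi)=\frac{(1+b)\,\xi\,(6-2b\xi^2)}{(1+b\xi^2)^3}\le8\xi .$$
Convexity gives $\chi(s)\le s\chi'(s)$, so $\beta\ge0$. Also $\nu\le4\sqrt{1-s^2}\le4-2s^2$ and $\chi'(s)\le4s^2$, so $\sigma\le4+2s^2$.

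*Case $s^2\le1/2$.* Since $\int_0^1(\xi^2-m)w=0$,
$$\frac{V-V_s}b=(4-\alpha)\int_0^1\xi w+\int_0^sr\,w .$$
Here $\int_0^1\xi w\ge1$. Because $m\ge s^2$, Eq. (11) and the bounds above give
$$4-\alpha\ge\frac{s^2(6-2m+2s^2)}{m+s^2}\ge s^2\,\frac{4+2s^2}{1+s^2}\ge\frac{10}3s^2 .$$
On $[0,s]$ we have $r''\ge-8s$, so Taylor's theorem at $s$ gives $-r(\xi)\le\nu(s-\xi)+4s(s-\xi)^2$. Using $w(\xi)\le w(s)\le2$ and $\nu w(s)\le4$, we obtain
$$-\int_0^sr\,w\le2s^2+\frac83s^4\le\frac{10}3s^2 .$$
Hence $V_s\le V$.

*Case $s^2>1/2$.* Now $m+s^2\ge1$, so $\beta\le\sigma\le6$ and $r''\le12$. For $\xi\in[s,1]$ we have $\xi-s<0.3$, and therefore
$$r(\xi)\le4(0.3)+6(0.3)^2<2<3\xi\le4\xi-\chi(\xi).$$
Since $4\xi-\chi\ge0$ on $[0,1]$, again $V_s\le V$.

Together with (9) and (10), this proves $R_1(\delta)=V$. The expansion in Theorem 8 follows from $c=1-\frac38\delta^2+O(\delta^4)$. ∎
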